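# Optimal multi-target shrinkage of covariance matrices, and how many targets it can use

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-target shrinkage has been analysed against the best linear combination of the sample covariance and the targets. We compare it with all estimators. The data are Gaussian and the dimension $p$ is proportional to the sample size. The precision matrix is drawn from an unknown prior, assumed only to be strongly log-concave, to have bounded spectrum and to share the symmetries of the targets. We give an explicit estimator, a noncommutative polynomial in the sample covariance and the targets, whose risk exceeds the Bayes risk of every such prior by $O(\log(2K)/\log p)$. Here $K$ is the dimension of the algebra generated by the targets, which for sector targets is their number. Conversely, with $K\ge p^\alpha$ equal sectors, for any $\alpha>0$, no estimator has uniformly vanishing excess risk. Optimal shrinkage toward $K$ equal sectors is therefore possible if and only if $K=p^{o(1)}$.

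## 1 Introduction and related work

When the dimension $p$ is comparable to the number $n$ of observations, the sample covariance $S$ is a poor estimator of the population covariance $\Sigma$. Linear shrinkage corrects it with a multiple of the identity (Haff 1980; Ledoit and Wolf 2004). Multi-target linear shrinkage uses known symmetric matrices $T^{(1)},\dots,T^{(N)}$ and returns
$$c_0S+\sum_{i=1}^N c_iT^{(i)} \tag{1}$$
(Lancewicki and Aladjem 2014; Bartz et al. 2014; Gray et al. 2018). In the main example the variables are divided into sectors, and $T^{(i)}$ is the identity on sector $i$ and zero elsewhere. Oriol (2024) proved that the best combination (1) can be estimated when $N=o(n)$. He also pointed out the lack of a general method for choosing the targets and their number.

This leaves open how far (1) is from the best use of the targets. For the single target $I$ there is a good answer. Rotation-equivariant estimators keep the eigenvectors of $S$, and the best eigenvalues can be estimated (Ledoit and Péché 2011; Ledoit and Wolf 2020). Polynomials in $S$ of slowly growing degree suffice (Bodnar et al. 2026; see Semerjian 2024 for additive noise). Yekutieli et al. (2026) give a Bayesian treatment.

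With several targets the symmetry group is smaller and no longer determines the eigenvectors. One can average a nonlinear shrinkage estimator with a structured target (Thornton 2026), but we show that such averages are suboptimal even for two sectors. To our knowledge, no multi-target estimator has been proved optimal among all estimators over a nonparametric class of priors.

We give such an estimator and determine for how many targets one exists.

- For every prior in our class, the Bayes estimator is within squared distance $O(1/D)$ of a noncommutative polynomial in $S$ and the targets, of degree $D$ in $S$ (Theorem 1).
- One explicit polynomial-time estimator is asymptotically Bayes for all these priors when the targets generate an algebra of dimension $p^{o(1)}$ (Theorem 2).
- With $p^\alpha$ equal sectors, no estimator has this property, however small $\alpha>0$ is (Theorem 3).

So the best linear formula can be learned with $o(n)$ sectors, but the best estimator only with $p^{o(1)}$.

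Two earlier lines of work are close to Theorem 1. Jekel (2019) identifies conditional expectations in convex multi-matrix models with noncommutative functions, assuming that the gradient of the potential is itself approximable by trace polynomials. Klartag and Putterman (2021) proved that Rayleigh quotients are monotone along the heat flow of a log-concave measure. That idea has since been used for dimension-free polynomial approximation (Chandrasekaran et al. 2026; arXiv:2612.44755), and we borrow it. Our potential is an arbitrary invariant convex function, and the law of our data need not be log-concave, so we replace the heat flow by the removal of observations.

Section 2 sets up the problem. Section 3 gives the estimator and its optimality. Section 4 studies the effect of the target set, and Section 5 lists limitations. The proofs are in the Appendix.

## 2 Notation, definitions and hypotheses

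**Notation 1 (Norms).** For $p\times p$ matrices, $\langle A,B\rangle=\operatorname{Tr}(AB^T)/p$ and $\|A\|^2=\langle A,A\rangle$. Gradients on the space of symmetric matrices refer to this inner product. The operator, Frobenius and Schatten norms $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_{S_q}$ are not normalized.

**Notation 2 (Observations).** The precision matrix $\Omega=\Sigma^{-1}$ is drawn from a prior $\pi$. Given $\Omega$, the columns $x_1,\dots,x_n$ of $X\in\mathbb R^{p\times n}$ are i.i.d. $\mathcal N(0,\Sigma)$. We put $S=XX^T/n$, and write $S_{-k}$ for the sample covariance computed without $x_k$.

**Definition 1 (Target algebra).** Let $\mathcal A$ be the real algebra generated by $I$ and the targets, and let $K=\dim\mathcal A$. Let $G$ be the group of orthogonal matrices that commute with every target.

For $N$ sectors, $K=N$, and $G$ consists of the orthogonal transformations within sectors. Adding the targets that are constant on a pair of sectors gives $K\le N+N^2$.

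Fix constants $\gamma\ge1$, $\theta>0$ and $b>1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on them.

**Assumption 1 (Dimension).** $n\ge2$ and $1/\gamma\le p/n\le\gamma$.

**Assumption 2 (Prior).** The prior belongs to the class $\mathcal P$ defined by three conditions.

1. It is invariant under $\Omega\mapsto U\Omega U^T$ for $U\in G$.
2. The spectrum of $\Omega$ lies in $[1/b,b]$ almost surely.
3. On the symmetric matrices, or on an affine subspace of them, it has a density proportional to $\det(\Omega)^{\kappa/2}e^{-V(\Omega)}$. Here $\kappa=\theta p$, and $V$ is convex with values in $(-\infty,+\infty]$.

Up to truncation of the spectrum, a linear $V$ gives the conjugate prior behind (1). The class is stable under every invariant log-concave tilt and every invariant convex constraint of positive probability. No smoothness and no formula for $V$ is assumed.

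**Definition 2 (Regret).** The Bayes estimator is $\Sigma^\pi=\mathbb E[\Sigma\mid X]$. The regret of an estimator $\hat S$ is
$$\operatorname{Reg}(\hat S,\pi)=\mathbb E\|\hat S-\Sigma\|^2-\mathbb E\|\Sigma^\pi-\Sigma\|^2=\mathbb E\|\hat S-\Sigma^\pi\|^2 .$$
The minimax regret is $\mathcal R=\inf_{\hat S}\sup_{\pi\in\mathcal P}\operatorname{Reg}(\hat S,\pi)$.

## 3 Oracle and proposed estimator

We enlarge the family (1) by allowing products.

**Definition 3 (Words and oracle).** For $D\ge0$, let
$$\mathcal W_D(S)=\operatorname{Span}\{A_0SA_1S\cdots SA_j:\ 0\le j\le D,\ A_0,\dots,A_j\in\mathcal A\}.$$
The oracle of degree $D$ is the orthogonal projection of $\Sigma$ onto this space.

The space is stable under transposition and has dimension at most $(2K)^{D+1}$. For $D\ge1$ it contains all the matrices (1) and all polynomials in $S$ of degree at most $D$.

**Definition 4 (Bona fide estimator).** Let $\Pi_k$ be the orthogonal projection onto $\mathcal W_D(S_{-k})$, and let $(\cdot)_+$ be the projection onto the positive semi-definite cone. We define
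$$\hat S_D=\Big(\frac1n\sum_{k=1}^n\Pi_k(x_kx_k^T)\Big)_+ .$$

This extends the cross-validated eigenvalue estimators of Abadir et al. (2014) and Lam (2016). Its first guarantee needs neither a prior nor Gaussian data.

**Proposition 1 (Oracle inequality).** *Let $x_1,\dots,x_n$ be i.i.d. and centered, with a fixed covariance $\Sigma$. Suppose that $\operatorname{Var}(x_1^TMx_1)\le K_2\|M\|_F^2$ for every matrix $M$. Then*
$$\mathbb E\|\hat S_D-\Sigma\|^2\le\mathbb E\operatorname{dist}\big(\Sigma,\mathcal W_D(S_{-n})\big)^2+K_2\frac{(2K)^{D+1}}p .$$

For Gaussian data one can take $K_2=2\|\Sigma\|_{op}^2$. The next result shows that little is lost by restricting attention to words.

**Theorem 1 (Structure of the Bayes estimator).** *Under Assumptions 1 and 2, for any set of targets and any $D$ with $2D+1\le cn^{1/10}$,*
$$\mathbb E\operatorname{dist}\big(\Sigma^\pi,\mathcal W_D(S)\big)^2\le\frac C{D+1}.$$

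The proof follows the part of $\Sigma^\pi$ that is orthogonal to low-degree polynomials. This part almost vanishes when conditioned on a few observations. A monotonicity formula then forces it to decay as soon as a small fraction of the sample is removed. A posterior mean hardly changes under such a removal, so this part must be small.

**Theorem 2 (Optimality).** *Under Assumption 1, suppose that $2K\le p^{1/4}$, and take $D=\big\lfloor\frac{\log p}{2\log(2K)}\big\rfloor-1$. Then*
$$\sup_{\pi\in\mathcal P}\operatorname{Reg}(\hat S_D,\pi)\le C\,\frac{\log(2K)}{\log p}.$$

This estimator does not depend on $\pi$, $\theta$ or $b$. It requires $n$ least-squares fits, each with at most $\sqrt p$ regressors.

## 4 Target set impact

In this section the targets are the identities of $K$ sectors of equal size. We first show that products of $S$ with the targets are needed.

**Proposition 2 (Sums are not enough).** *Let $K=2$ and let Assumption 1 hold. For large $p$ there is a prior $\pi\in\mathcal P$ such that $\operatorname{Reg}(\hat S,\pi)\ge c$ for every estimator $\hat S=M+c_1T^{(1)}+c_2T^{(2)}$ in which $M$ commutes with $S$. Here $M,c_1,c_2$ may depend on the data.*

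This covers multi-target linear shrinkage, nonlinear eigenvalue shrinkage and their linear combinations. Next, the range of $K$ in which Theorem 2 gives vanishing regret cannot be enlarged.

**Theorem 3 (Number of targets).** *Let Assumption 1 hold. For every $\alpha\in(0,1]$ there is $c_\alpha>0$, depending also on $\gamma,\theta,b$, such that $\mathcal R\ge c_\alpha$ whenever $K\ge p^\alpha$ and $p$ is large. Consequently, as $p\to\infty$,*
$$\mathcal R\longrightarrow0\quad\text{if and only if}\quad\frac{\log K}{\log p}\longrightarrow0 .$$

The idea is that traces along cycles of $q$ sectors give about $K^q$ invariant statistics. This is far more than the $p^2$ entries of $S$ once $q$ is a large constant. We hide a random combination of them in the prior. That combination is not convex, but a Legendre transform makes it convex while keeping enough of it to move the Bayes estimator.

## 5 Limitations

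Theorems 1 to 3 concern Gaussian data with known mean and the Frobenius loss. Optimality holds on average under each prior in $\mathcal P$. For a fixed $\Sigma$ the guarantee is Proposition 1.

The threshold on $K$ is sharp, but we do not claim that the rate $\log(2K)/\log p$ is. The converse is proved for equal sectors. Two generic targets generate all matrices, and Theorem 2 then says nothing. We have not studied the numerical performance of $\hat S_D$.

## 6 Conclusion

Under symmetry and strong log-concavity, the best estimator is approximately a polynomial in the sample covariance and the targets. A leave-one-out regression attains its risk for $p^{o(1)}$ sectors. For polynomially many sectors no method does so uniformly, although the linear oracle remains attainable.

## Appendix A Theoretical proofs

### A.1 Proof of Proposition 1

The projection $(\cdot)_+$ reduces the distance to $\Sigma$. By convexity and exchangeability, the risk is at most
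$$\mathbb E\|\Pi_n(x_nx_n^T)-\Sigma\|^2=\mathbb E\|\Pi_n\Sigma-\Sigma\|^2+\mathbb E\|\Pi_n(x_nx_n^T-\Sigma)\|^2 .$$
Condition on $S_{-n}$ and take a Frobenius-orthonormal basis $(M_i)$ of $\mathcal W_D(S_{-n})$. The last term becomes $p^{-1}\sum_i\operatorname{Var}(x_n^TM_ix_n)\le K_2(2K)^{D+1}/p$. ∎

### A.2 Three lemmas

We write $\mathbb E_k$, $\operatorname{Var}_k$ and $\operatorname{Cov}_k$ for conditioning on $x_1,\dots,x_k$, and put $\lambda_k=1/(\kappa+k+1)$. In Lemma 1 these $k$ observations are held fixed, and all functions are scalar and square integrable.

**Lemma 1 (Weak dependence).**

1. *If $\varphi$ is a function of $j$ further observations, then $\operatorname{Var}_k\mathbb E[\varphi\mid\Omega]\le\frac j{\kappa+k}\,\mathbb E_k\operatorname{Var}(\varphi\mid\Omega)$.*
2. $\operatorname{Cov}_k(\varphi(x_{k+1}),\varphi'(x_{k+2}))\le\lambda_k(\operatorname{Var}_k\varphi\,\operatorname{Var}_k\varphi')^{1/2}$.
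3. $\mathbb E\|\mathbb E_{k+1}\Sigma-\mathbb E_k\Sigma\|^2\le b^2/\kappa$.

*Proof.* The Fisher information of one observation is $\mathcal I[\Delta,\Delta]=\frac12\operatorname{Tr}(\Sigma\Delta\Sigma\Delta)$. This is also the Hessian of $-\frac12\log\det\Omega$. The posterior after $k$ observations is $\det(\Omega)^{(\kappa+k)/2}$ times a log-concave function. The inequality of Brascamp and Lieb (1976), applied in the supporting subspace, therefore gives
$$\operatorname{Var}_k\psi\le(\kappa+k)^{-1}\,\mathbb E_k\,\mathcal I^{-1}[d\psi,d\psi].$$
For $\psi=\mathbb E[\varphi\mid\Omega]$ with $\varphi$ bounded, the Cramér–Rao inequality reads $\mathcal I^{-1}[d\psi,d\psi]\le j\operatorname{Var}(\varphi\mid\Omega)$. This proves (1) for bounded $\varphi$, and the general case follows by density.

For $j=1$, (1) can be rewritten as $\operatorname{Var}_k\mathbb E[\varphi\mid\Omega]\le\lambda_k\operatorname{Var}_k\varphi$. Conditional independence given $\Omega$ and the Cauchy–Schwarz inequality yield (2).

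For (3), let $\psi$ be an entry of $\Sigma$ and $\varphi=\mathbb E_{k+1}\psi$. Then
$$\operatorname{Var}_k\varphi=\operatorname{Cov}_k(\mathbb E[\varphi\mid\Omega],\psi)\le(\lambda_k\operatorname{Var}_k\varphi\operatorname{Var}_k\psi)^{1/2}.$$
So $\operatorname{Var}_k\varphi\le\lambda_k\operatorname{Var}_k\psi$. Sum over the entries. ∎

For the next two lemmas, let $u(X)$ be square integrable and matrix valued, with $u(XO)=u(X)$ for all $O\in O(n)$. Put
$$u_k=\mathbb E_ku,\qquad a_k=\mathbb E\|u_k\|^2,\qquad\delta_k=a_k-a_{k-1},\qquad R_k=k\delta_k/a_k,$$
where $R_k$ is defined for $k\ge1$ with $a_k>0$. The law of $X$ is $O(n)$-invariant, so $u_k$ is $O(k)$-invariant. In particular it is symmetric in $x_1,\dots,x_k$.

**Lemma 2 (Monotonicity).** *The sequence $(\kappa+k-1)R_k$ is nondecreasing.*

*Proof.* Fix $k\ge2$ with $a_{k-1}>0$. For $i\le k$, let $v_i$ be the conditional expectation of $u_k$ given $(x_j)_{j\le k,\,j\ne i}$. Put $Y=\sum_{i\le k}(u_k-v_i)$. By symmetry, $\mathbb E\langle u_k,Y\rangle=k\delta_k$ and
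$$\mathbb E\|Y\|^2=k\delta_k+k(k-1)\big(a_k-2a_{k-1}+\mathbb E\langle v_k,v_{k-1}\rangle\big).$$
Given $x_1,\dots,x_{k-2}$, the matrices $v_k$ and $v_{k-1}$ are functions of $x_{k-1}$ and of $x_k$ respectively, and both have mean $u_{k-2}$. Lemma 1(2), applied entrywise, gives $\mathbb E\langle v_k,v_{k-1}\rangle\le a_{k-2}+\lambda_{k-2}\delta_{k-1}$. Hence
$$k^2\delta_k^2\le a_k\,\mathbb E\|Y\|^2\le a_k\big(k^2\delta_k-k(k-1)(1-\lambda_{k-2})\delta_{k-1}\big).$$
This rearranges to $(1-\lambda_{k-2})R_{k-1}\le R_k$. Finally, $1-\lambda_{k-2}=\frac{\kappa+k-2}{\kappa+k-1}$. ∎

**Lemma 3 (Few observations).** *Suppose that the entries of $u$ are orthogonal to all polynomials in $X$ of degree less than $m$, where $1\le m\le cn^{1/10}$. Then $a_m\le\ell^{-m/4}a_\ell$ for $n/2\le\ell\le n$.*

*Proof.* In this proof $X$ denotes the first $\ell$ columns. Let $\Theta,\Theta'$ be independent uniform $\ell\times m$ matrices with orthonormal columns. Put $w(X)=\mathbb E_\Theta\,u_m(X\Theta)$. The invariance of $u_\ell$ gives $\mathbb E\langle u_\ell,w\rangle=a_m$. So, for every matrix-valued polynomial $Q$ of degree less than $m$,
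$$a_m^2\le a_\ell\,\mathbb E\|w-Q\|^2 . \tag{2}$$

*Derivatives of $w$.* Condition on $\Omega$, write $X=\Sigma^{1/2}Z$, and expand $u_m=\sum_jh_j$ in Hermite degree. The degree-$j$ component of $w$ is the average of $h_j(X\Theta)$ over $\Theta$. By second quantization, its squared $L^2$ norm is at most $\mathbb E\rho^j$ times that of $h_j$, where $\rho=\|\Theta^T\Theta'\|_{op}$.

Taking all $m$-th derivatives in $Z$ multiplies this squared norm by $m!\binom jm$. Passing to derivatives in $X$ costs at most a factor $b^m$. Since $\binom jm\rho^{j-m}(1-\rho)^m\le1$, we obtain, after averaging over $\Omega$,
$$\mathbb E\|\nabla^mw\|^2\le b^m\,m!\;\mathbb E\Big(\frac\rho{1-\rho}\Big)^m a_m .$$

Let $Z_1,Z_2$ be independent standard Gaussian matrices of sizes $m\times m$ and $(\ell-m)\times m$. Then $\tau^2=\rho^2/(1-\rho^2)$ has the law of
$$\max_y\frac{|Z_1y|^2}{|Z_2y|^2}\le\|Z_1\|_F^2\operatorname{Tr}(Z_2^TZ_2)^{-1}.$$
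The first factor is $\chi^2_{m^2}$. The second is a sum of $m$ variables with law $1/\chi^2_{\ell-2m+1}$. Thus $\|\tau^2\|_{L^m}\le3m^3/(\ell-4m+1)\le6m^3/\ell$. Since $\rho/(1-\rho)\le\tau+2\tau^2$,
$$\mathbb E\|\nabla^mw\|^2\le(Cm^5/\ell)^{m/2}a_m .$$
The same expansion shows that the lower derivatives are square integrable.

*Approximation of $w$.* Lemma 1(1) with $k=0$ and the Gaussian Poincaré inequality give, for the marginal law of $X$,
$$\operatorname{Var}\varphi\le(1+\ell/\kappa)\,\mathbb E\operatorname{Var}(\varphi\mid\Omega)\le b(1+\ell/\kappa)\,\mathbb E|\nabla\varphi|^2 .$$
Choose $Q$, from the top degree down, so that $\mathbb E\nabla^i(w-Q)=0$ for all $i<m$. Applying the last inequality $m$ times gives $\mathbb E\|w-Q\|^2\le(Cm^5/\ell)^{m/2}a_m$. For $c$ small enough this is at most $\ell^{-m/4}a_m$, and (2) concludes. ∎

### A.3 Proof of Theorem 1

Let $m=2D+1$. Let $Q$ be the entrywise $L^2$ projection of $\Sigma^\pi$ onto the polynomials in $X$ of degree less than $m$, and put $u=\Sigma^\pi-Q$. By the invariance of the model and the uniqueness of the projection,
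$$Q(UXO)=UQ(X)U^T\qquad(U\in G,\ O\in O(n)). \tag{3}$$
So Lemmas 2 and 3 apply to $u$, and $u_0=0$.

**Decay of $a_k$.** Let $n/2\le\ell\le n$ with $a_\ell>0$. Some $k\in(m,\ell]$ has $R_k\ge m/8$. Otherwise $a_{k-1}\ge e^{-m/(4k)}a_k$ throughout this range, so $a_m>\ell^{-m/4}a_\ell$, contrary to Lemma 3. Lemma 2 now gives
$$R_\ell\ge\omega:=\frac{\kappa m}{8(\kappa+n)} .$$
Hence $a_{\ell-1}\le e^{-\omega/n}a_\ell$ for every $\ell\in[n/2,n]$. As $(a_k)$ is nondecreasing,
$$a_k\le e^{-\omega(n-k)/(2n)}a_n\qquad(0\le k\le n).$$

**Size of $u$.** Put $f_k=\mathbb E_k\Sigma$, $M=\lceil n/\omega\rceil$ and $k_i=\max(n-iM,0)$. Martingale increments are orthogonal, so Lemma 1(3) gives
$$a_n=\mathbb E\langle u,f_n\rangle=\sum_{i:\,k_i>0}\mathbb E\langle u_{k_i}-u_{k_{i+1}},f_{k_i}-f_{k_{i+1}}\rangle\le\sqrt{a_n}\;b\sqrt{M/\kappa}\,\sum_{i\ge0}e^{-i/4}.$$
Therefore $\mathbb E\|\Sigma^\pi-Q\|^2=a_n\le25b^2M/\kappa\le C/m$.

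**Form of $Q$.** The algebra $\mathcal A$ is stable under transposition. By the structure theorem for such algebras, $G$ is a product of orthogonal, unitary and compact symplectic groups acting on copies of their standard representations, and its commutant is $\mathcal A$. The first fundamental theorem for these groups (Weyl 1939; see Procesi 1976) states that invariant multilinear forms are sums of products of invariant bilinear forms. For $G$ the latter are the forms $y^TAy'$ with $A\in\mathcal A$. For $O(n)$ they are the multiples of the scalar product.

By (3), $Q$ has only even degrees. The degree-$2j$ part of $y^TQ(X)y'$ is given by a $G\times O(n)$-invariant tensor in $(\mathbb R^p)^{\otimes(2j+2)}\otimes(\mathbb R^n)^{\otimes2j}$. Pairing the sample indices produces $j$ copies of $XX^T$. Pairing the other indices through elements of $\mathcal A$ produces traces of words, times one factor $y^TA_0S\cdots SA_iy'$ with $i\le j\le D$. Thus $Q(X)\in\mathcal W_D(S)$ for every $X$. ∎

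### A.4 Proof of Theorem 2

Our choice of $D$ gives $(2K)^{D+1}\le\sqrt p$ and $D+1\ge\log p/(4\log(2K))$. By Proposition 1 the risk is at most $3b^2$, so we may assume that $p$ is large.

Apply Proposition 1 conditionally on $\Omega$, then Theorem 1 to the first $n-1$ observations, and then Lemma 1(3):
$$\mathbb E\|\hat S_D-\Sigma\|^2\le\mathbb E\|\mathbb E_{n-1}\Sigma-\Sigma\|^2+\frac C{D+1}+\frac{2b^2}{\sqrt p}\le\mathbb E\|\Sigma^\pi-\Sigma\|^2+\frac{b^2}\kappa+\frac C{D+1}+\frac{2b^2}{\sqrt p}.\qquad∎$$

### A.5 Proof of Proposition 2

Take the density $\det(\Omega)^{\kappa_0/2}e^{-\kappa_0\operatorname{Tr}\Omega/2}$ on block-diagonal matrices, with $\kappa_0/p$ a large constant. Let $\pi$ be this law conditioned on the spectrum lying in $[1/b,b]$.

The conditioning event has probability tending to one, and $\mathbb E\|\Sigma\|^2$ is bounded. We may therefore work under the unconditioned law, and $\|\Sigma^\pi-F\|\to0$ in probability, where $F$ is the unconditioned posterior mean. It is block diagonal, with blocks $(\kappa_0I+nS_{jj})/(\kappa_0+n)$.

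The commutator $[S,F-\hat S]$ has norm at most $2\|S\|_{op}\|F-\hat S\|$. Its $(1,2)$ block is $\frac n{\kappa_0+n}B_\lambda$ for some real $\lambda$, where
$$B_\lambda=S_{12}S_{22}-S_{11}S_{12}+\lambda S_{12}.$$
Let $X_j$ be the rows of sector $j$ and $Y_j=X_j^TX_j/n$. Then
$$\|B_\lambda\|_F^2=\operatorname{Tr}\big[Y_1(Y_2-Y_1+\lambda)Y_2(Y_2-Y_1+\lambda)\big].$$

The $Y_j$ are independent, identically distributed and orthogonally invariant. Along a subsequence where $p/n$ converges, they are asymptotically free, with common limiting moments $m_k$. The coefficients of the quadratic $\|B_\lambda\|_F^2/n$ then converge in probability to those of $2(m_1m_3-m_2^2)+\lambda^2m_1^2$.

The limiting law is a generalized Marchenko–Pastur law, so it has a continuous part and $m_1m_3>m_2^2$. Since $\|S\|_{op}\le C$ with probability tending to one, we also have $\|F-\hat S\|\ge c$ with probability tending to one. ∎

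### A.6 Proof of Theorem 3

The equivalence follows from the lower bound and Theorem 2. We prove the lower bound. Throughout, $p$ is large and constants may depend on $\alpha$.

Let $d=p/K$, and write $H_{ij}$ for the $d\times d$ blocks of a matrix $H$. Fix an even integer $q>4/\alpha$. Choose disjoint sets $I_1,\dots,I_q$ of $L=\lfloor K/q\rfloor$ sectors each, with $I_{q+1}=I_1$. Put $r=L/K\in[\frac1{2q},\frac1q]$ and $r_0=(2q)^{-q}$. Define
$$\Psi(H^1,\dots,H^q)=\big(\operatorname{Tr}(H^1_{i_1i_2}H^2_{i_2i_3}\cdots H^q_{i_qi_1})\big)_{i\in I_1\times\dots\times I_q}\in\mathbb R^{L^q}.$$
The map $\Psi(H)=\Psi(H,\dots,H)$ is $G$-invariant.

Let $g$ be standard Gaussian in $\mathbb R^{L^q}$, and put $P_g(H)=g\cdot\Psi(H)/p$. Let $W$ be an independent GOE matrix, with density proportional to $e^{-p^2\|W\|^2/4}$.

#### Step 1: the cycle traces

**Lemma 4.** *We have $\mathbb E|\Psi(W)|^2\le1$. There are a constant $\eta>0$ and a compact $G$-invariant set $\mathcal C$ of symmetric matrices such that:*

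1. *$\mathbb P(W\in\mathcal C)\to1$, and $\|H\|\le2$ and $|\Psi(H)|\le1$ on $\mathcal C$;*
2. *$\mathbb E\max_{\mathcal C}|P_g|\le C$;*
3. *if $H,H'\in\mathcal C$ and $\|H-H'\|\le\eta$, then $\Psi(H)\cdot\Psi(H')\ge r_0/2$.*

*Proof.* Let $\Phi_s(H,H')$ be the block matrix $(H_{ij}\otimes H'_{ij})_{i\in I_s,\,j\in I_{s+1}}$, of size $Ld^2$. Then
$$\Psi(H^1,\dots,H^q)\cdot\Psi(H'^1,\dots,H'^q)=\operatorname{Tr}\prod_{s=1}^q\Phi_s(H^s,H'^s). \tag{4}$$
Put $N_s(H)=\|\Phi_s(H,H)\|_{S_q}^{1/2}$. Expanding $\operatorname{Tr}(\Phi_s\Phi_s^T)^{q/2}$ gives a sum of terms $t(H)t(H')$, where each $t$ is the trace of a product of blocks and transposed blocks. By Cauchy–Schwarz,
$$\|\Phi_s(H,H')\|_{S_q}\le N_s(H)N_s(H'). \tag{5}$$
As for the Gowers norms, it follows that $N_s$ is a norm on the $(I_s,I_{s+1})$ part of $H$. By (4) and Hölder's inequality, $|\Psi(H^1,\dots,H^q)|\le\prod_sN_s(H^s)$.

Let $z$ be the unit vector whose $L$ blocks all equal $(Ld)^{-1/2}\sum_{a\le d}e_a\otimes e_a$. Then $\mathbb E\Phi_s(W,W)=rzz^T$. These $q$ random matrices are independent, so $\mathbb E|\Psi(W)|^2=r^q$.

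The noncommutative Khintchine inequality (Lust-Piquard 1986) states that, for independent signs $\epsilon_k$,
$$\mathbb E\Big\|\sum_k\epsilon_kM_k\Big\|_{S_q}^q\le C_q\Big[\operatorname{Tr}\Big(\sum_kM_kM_k^T\Big)^{q/2}+\operatorname{Tr}\Big(\sum_kM_k^TM_k\Big)^{q/2}\Big].$$
Apply it, after symmetrization, to the independent blocks of $\Phi_s(W,W)$. As $\mathbb E\|W_{ij}\|_{op}^{2q}\le CK^{-q}$,
$$\mathbb E\|\Phi_s(W,W)-rzz^T\|_{S_q}^q\le CLd^2L^{q/2}K^{-q}\le Cp^2K^{-q/2}\longrightarrow0 .$$

Choose $\delta_p\to0$ slowly enough, and set
$$\mathcal C=\{H:\ \|H\|\le2,\ \ \|\Phi_s(H,H)-rzz^T\|_{S_q}\le\delta_p\text{ for all }s\}.$$
This set is invariant, because $U\otimes U$ fixes $\sum_ae_a\otimes e_a$ for orthogonal $U$. On $\mathcal C$ we have $N_s^2\le r+\delta_p\le1$. This proves (1).

The unit ball of each $N_s$ has a $\frac1{2q}$-net with at most $(1+4q)^{p^2}$ points. The supremum of the multilinear form $g\cdot\Psi$ over the product of the balls is at most twice its maximum modulus over the product of the nets. Each value there is Gaussian with variance at most one. The expected maximum is thus at most $Cp$, which proves (2).

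For (3), let $\Phi=\Phi_s(H,H')$. We have $z^T\Phi z=(Ld)^{-1}\sum_{i,j}\operatorname{Tr}(H_{ij}H_{ij}'^T)$, so polarization gives $z^T\Phi z\ge r-\delta_p-\eta^2/(2r)$. By (5), $\|\Phi\|_{S_q}\le r+\delta_p$. The Clarkson–McCarthy inequality (McCarthy 1967) states that
$$\|\tfrac{A-B}2\|_{S_q}^q+\|\tfrac{A+B}2\|_{S_q}^q\le\tfrac12\big(\|A\|_{S_q}^q+\|B\|_{S_q}^q\big).$$
It yields
$$2^{-q}\|\Phi-rzz^T\|_{S_q}^q\le(r+\delta_p)^q-\big(r-\delta_p/2-\eta^2/(4r)\big)^q .$$
For small $\eta$ and large $p$, (4) and Hölder's inequality then show that $\Psi(H)\cdot\Psi(H')$ is within $r_0/2$ of $r^q\ge r_0$. ∎

#### Step 2: a convex function correlated with $P_g$

For a small constant $\varepsilon>0$ and $\beta=\varepsilon r_0/8$, define
$$h^0_g(H)=\max_{H'\in\mathcal C}\Big[\langle H,H'\rangle-\tfrac12\|H'\|^2+\varepsilon P_g(H')\Big],\qquad h_g(H)=\min_Y\Big[h_g^0(Y)+\frac{\|H-Y\|^2}{2\beta}\Big].$$
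Both functions are $G$-invariant, jointly convex in $(H,g)$, $2$-Lipschitz in $H$ and $(\varepsilon/p)$-Lipschitz in $g$. Since $h_g$ is a Moreau envelope, $h^0_g-2\beta\le h_g\le h^0_g$, and $\nabla h_g$ is $(1/\beta)$-Lipschitz. We claim that
$$\mathbb E\langle\nabla h_g(W),\nabla P_g(W)\rangle\ge2c_1,\qquad c_1:=q\varepsilon r_0/32. \tag{6}$$

The polynomial $P_g$ is harmonic and homogeneous of degree $q$. Integrating by parts in $W$ and then in $g$, the left side of (6) equals
$$\frac{qp^2}2\,\mathbb E[h_g(W)P_g(W)]=\frac{qp}2\,\mathbb E\,\partial h ,$$
where $\partial h$ is the derivative of $g\mapsto h_g(W)$ in the direction $\Psi(W)$.

Consider the event $E$ that $W\in\mathcal C$ and $\max_{\mathcal C}|P_g|+1\le\eta^2/(4\varepsilon)$. On $E$, put $\tilde g=g-p\Psi(W)$, and let $H'$ attain the maximum in $h^0_{\tilde g}(W)$. Comparing $H'$ with the candidate $W$ gives
$$\tfrac12\|W-H'\|^2\le2\varepsilon\max_{\mathcal C}|P_{\tilde g}|\le\tfrac12\eta^2 .$$
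By Lemma 4(3), $h_g^0(W)-h^0_{\tilde g}(W)\ge\varepsilon\,\Psi(W)\cdot\Psi(H')\ge\varepsilon r_0/2$. Convexity in $g$ then gives
$$p\,\partial h\ge h_g(W)-h_{\tilde g}(W)\ge\varepsilon r_0/4\quad\text{on }E.$$
Everywhere, $p|\partial h|\le\varepsilon|\Psi(W)|$. By Lemma 4, $\mathbb P(E^c)$ is as small as we wish when $\varepsilon$ is small and $p$ is large. We can therefore fix $\varepsilon$ so that $p\,\mathbb E\,\partial h\ge\varepsilon r_0/8$. This proves (6).

#### Step 3: the priors

Let $a=\min(\frac12,1-\frac1b)$. Let $\sigma\le\min(a/26,\theta^{-1/2})$ be a small constant, to be fixed in Step 4. Put $\kappa_0=p/\sigma^2$, and from now on write $H=(\Omega-I)/\sigma$. On the convex set
$$\{\|\Omega-I\|_{op}\le a,\quad|\operatorname{Tr}H_{jj}|\le d\text{ for all }j\},$$
define
$$\pi_0\propto\det(\Omega)^{\kappa_0/2}e^{-\kappa_0\operatorname{Tr}\Omega/2},\qquad\pi_g\propto e^{-tp^2h_g(H)}\,\pi_0 .$$
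The constant $t>0$ will be fixed last. All these priors belong to $\mathcal P$.

Let $\mathbb P_t$ be the joint law of $g$, of $\Omega\sim\pi_g$ and of $X$. In the rest of the proof $\mathbb E_t$ denotes expectation under $\mathbb P_t$. Under $\mathbb P_0$, $g$ is independent of $(\Omega,X)$.

As laws of $H$, these priors and all their posteriors are $\mu$-strongly log-concave for $\|\cdot\|$, with $\mu=2p^2/9$. This holds because $\Sigma\ge\frac23I$. We use a consequence of the Bakry–Émery and Talagrand inequalities (see Ledoux 2001). If $\nu$ is $\mu$-strongly log-concave and $\nu'\propto e^{-\psi}\nu$, where $\psi$ is $\Lambda$-Lipschitz, then the relative entropy and the quadratic Wasserstein distance satisfy
$$\operatorname{KL}(\nu'\|\nu)\le\Lambda^2/(2\mu),\qquad \mathsf W_2(\nu',\nu)\le\Lambda/\mu . \tag{7}$$
In particular $\operatorname{KL}(\pi_g\|\pi_0)\le9t^2p^2$ and $\mathsf W_2(\pi_g,\pi_0)\le9t$. The same bounds hold for the two posteriors given any $S$.

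Write $M^\circ$ for the matrix $M$ with its diagonal blocks set to zero, and put
$$\xi_g(S)=\int(\nabla h_g(H))^\circ\,\pi_0(d\Omega\mid S),\qquad v(S)^2=\mathbb E_g\|\xi_g(S)-\mathbb E_g\xi_g(S)\|^2 .$$
Here $\mathbb E_g$ averages over a standard Gaussian $g$, with $S$ fixed.

#### Step 4: $\xi_g$ depends on $g$

We show that, for a suitable $\sigma$, there is $c_2>0$ such that
$$(\mathbb E_0\,v(S)^2)^{1/2}\ge2c_2 . \tag{8}$$

Define a symmetric matrix $\Gamma_g(H^1,\dots,H^q)$ by requiring, for all symmetric $\Delta$,
$$\langle\Gamma_g,\Delta\rangle=\frac1p\sum_sg\cdot\Psi(H^1,\dots,H^{s-1},\Delta,H^{s+1},\dots,H^q).$$
It is linear in $g$, its diagonal blocks vanish, and $\Gamma_g(M,\dots,M)=\nabla P_g(M)$. Its $s$-th term $\Gamma_{g,s}$ is multilinear in the arguments other than $H^s$. Summing over one sector index at a time,
$$\mathbb E_g\|\Gamma_{g,s}\|^2\le\frac1p\sum_i\big\|H^{s+1}_{i_{s+1}i_{s+2}}\cdots H^{s-1}_{i_{s-1}i_s}\big\|_F^2\le\prod_{s'\ne s}\|H^{s'}\|_{op}^2 . \tag{9}$$

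The prior $\pi_0$ is a Wishart law conditioned on an event of probability tending to one. This follows from the convergence of the extreme eigenvalues and from chi-square tail bounds for the traces.

Under the Wishart law, $H$ is orthogonally invariant. Its spectrum, edges included, converges to a rescaled Marchenko–Pastur law. As $\sigma\to0$, the quantile function of that law tends uniformly to that of the semicircle law. Give $H$ and $W$ the same Haar eigenvectors and match their eigenvalues in order. This yields a coupling, independent of $g$, such that $\|H-W\|_{op}\le\delta(\sigma)$ with probability tending to one, where $\delta(\sigma)\to0$ as $\sigma\to0$.

Choose a polynomial $\varpi$, of degree $J\ge1$, within $\delta(\sigma)$ of $(1/x-1)/\sigma$ on $[\frac12,2]$. Then $\|\varpi(\Sigma)-H\|_{op}\le\delta(\sigma)$. By (9) and the Lipschitz bounds on $h_g$ and $\nabla h_g$,
$$\big|\mathbb E_0\langle\nabla h_g(H),\nabla P_g(\varpi(\Sigma))\rangle-\mathbb E\langle\nabla h_g(W),\nabla P_g(W)\rangle\big|\le C\delta(\sigma)+o(1),$$
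with $C$ independent of $\sigma$. The exceptional event contributes $o(1)$, since all the operator norms involved have bounded moments. Fix $\sigma$ so that the right side is at most $c_1$. From here on, constants may depend on $\sigma$, but not on $t$.

Split the sample into $qJ$ groups of size $\lfloor n/(qJ)\rfloor$. A product of the sample covariances of $j$ distinct groups is unbiased for $\Sigma^j$. This gives $q$ conditionally independent unbiased estimators $\hat H^1,\dots,\hat H^q$ of $\varpi(\Sigma)$, whose operator norms have bounded moments.

Put $\varphi_g(X)=\Gamma_g(\hat H^1,\dots,\hat H^q)$. Then $\mathbb E_0[\varphi_g\mid g,\Omega]=\nabla P_g(\varpi(\Sigma))$, and $\mathbb E_0\|\varphi_g\|^2\le C$ by (9). By (6),
$$\mathbb E_0\langle\xi_g(S),\varphi_g(X)\rangle=\mathbb E_0\langle\nabla h_g(H),\varphi_g(X)\rangle\ge c_1 .$$
Since $\mathbb E_g\varphi_g(X)=0$, the Cauchy–Schwarz inequality gives (8).

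#### Step 5: $\xi_g$ cannot be learned

We show that every function $\zeta$ of the data satisfies, for $t\le1$,
$$(\mathbb E_t\|\xi_g(S)-\zeta(X)\|^2)^{1/2}\ge2c_2-C\sqrt t . \tag{10}$$

Under $\mathbb P_t$, consider the relative entropy of the law of $g$ given $X$ with respect to the standard Gaussian. By the chain rule, its mean is at most $\operatorname{KL}(\mathbb P_t\|\mathbb P_0)\le9t^2p^2$. Talagrand's inequality then provides a standard Gaussian $g'$, independent of $X$, with $\mathbb E_t|g-g'|^2\le18t^2p^2$.

The function $h_g-h_{g'}$ is bounded by $\varepsilon|g-g'|/p$ and has a $(2/\beta)$-Lipschitz gradient. Hence $\|\nabla h_g-\nabla h_{g'}\|^2\le8\varepsilon|g-g'|/(\beta p)$ everywhere. Therefore
$$\mathbb E_t\|\xi_g(S)-\xi_{g'}(S)\|^2\le Ct,\qquad\text{while}\qquad\mathbb E_t\|\xi_{g'}(S)-\zeta(X)\|^2\ge\mathbb E_t\,v(S)^2 .$$

It remains to compare $\mathbb E_tv^2$ with $\mathbb E_0v^2$. Changing $S$ to $S'$ tilts the posterior by a function of $H$ with Lipschitz constant $\frac12np\sigma\|S-S'\|$. By (7), $\xi_g$ and hence $v$ are $C$-Lipschitz.

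Couple $\Omega$ under $\mathbb P_t$ and $\mathbb P_0$ using (7), and write $X=\Sigma^{1/2}Z$ with the same independent $Z$. The map $\Omega\mapsto\Omega^{-1/2}$ is Lipschitz on the support, and $\mathbb E\|ZZ^T/n\|_{op}^2\le C$. So the two sample covariances are within $Ct$ in $L^2$. With (8), this proves (10).

#### Step 6: $\xi_g$ appears in the Bayes estimator

The log-density $\mathcal L$ of the posterior under $\pi_g$ has gradient
$$\nabla\mathcal L=\frac{p(\kappa_0+n)}2\Big[\Sigma-\frac{\kappa_0I+nS}{\kappa_0+n}-c_3t\,\nabla h_g(H)\Big],\qquad c_3=\frac{2p}{\sigma(\kappa_0+n)} .$$
The factor $c_3$ lies between two positive constants. To integrate by parts, we use the cutoff $\chi=\min\big(1,(2-2\|\Omega-I\|_{op}/a)_+\big)$, which satisfies $\|\nabla\chi\|\le2\sqrt p/a$.

We first check that $\chi=1$ with high probability. By invariance, the mean of $H$ under $\pi_g$ is a combination of the targets. The trace constraints bound its operator norm by one. For a unit vector $y$, strong log-concavity makes $y^THy$ sub-Gaussian with variance parameter $9/(2p)$. A $\frac14$-net of the sphere then gives $\pi_g(\|H\|_{op}>13)\le2e^{-p}$. As $\sigma\le a/26$, we get $\mathbb P_t(\chi\ne1)\le2e^{-p}$.

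Directions with zero diagonal blocks leave the trace constraints unchanged, and $\chi$ vanishes on the rest of the boundary. Integration by parts in these directions gives
$$\mathbb E_t\big[(\chi\nabla\mathcal L+\nabla\chi)^\circ\mid g,X\big]=0 .$$
After division by $p(\kappa_0+n)/2$, the terms in $\nabla\chi$ and in $1-\chi$ tend to zero in $L^2(\mathbb P_t)$. Thus
$$(\Sigma^{\pi_g})^\circ=\frac n{\kappa_0+n}S^\circ+c_3t\,\mathbb E_t\big[(\nabla h_g(H))^\circ\mid g,X\big]+o_{L^2}(1).$$
By (7), the conditional expectation on the right is within $9t/\beta$ of $\xi_g(S)$.

Let $\hat S$ be any estimator, and apply (10) to $\zeta=\big(\hat S-\frac n{\kappa_0+n}S\big)^\circ/(c_3t)$. We obtain
$$\Big(\sup_{\pi\in\mathcal P}\operatorname{Reg}(\hat S,\pi)\Big)^{1/2}\ge\big(\mathbb E_t\|\hat S-\Sigma^{\pi_g}\|^2\big)^{1/2}\ge c_3t\big(2c_2-C\sqrt t-9t/\beta\big)-o(1),$$
where the $o(1)$ does not depend on $\hat S$. Fixing $t$ so that the bracket is at least $c_2$ completes the proof. ∎
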